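# Recursive re-sampling for unbiased estimation of deeply nested soft Bellman recursions from noisy queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Deeply nested expectations are hard to estimate because every nonlinear layer turns sampling noise into bias. This work treats the nested expectations that define entropy- and KL-regularized Markov decision processes with arbitrary state and action spaces. Independent re-sampling of operators gives unbiased predictions for linear dynamics, and we extend it to these nonlinear recursions. The result is a bounded, exactly unbiased estimator of the optimal value and an exact sampler of the optimal policy. Both use a finite expected number of simulator queries, even at infinite depth. This lowers the cost of estimating the value to accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-4})$ to the optimal $O(\varepsilon^{-2})$. We also determine the dependence on the horizon $H$. At a fixed ratio of return to temperature, $\varepsilon$-optimal planning takes $H^{\Theta(\log\log\min\{H,1/\varepsilon\})}$ queries per action in the worst case, including at $\varepsilon=0$.

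## 1 Introduction

In a nested expectation, each nonlinear layer converts the noise of the layers below it into bias, and averaging the noise away multiplies the cost at every layer. We ask whether a deep composition can nevertheless be estimated without bias, and how the cost must grow with the depth. We answer both questions for the soft Bellman recursion, which describes optimal behavior under entropy or Kullback–Leibler (KL) regularization. Let $H$ be the horizon and $B\ge1$ the largest return in units of the temperature, and set
$$L_\varepsilon=\log_2\log_2\big(4+\min\{H,1/\varepsilon\}\big).$$
For large $H$, small $\varepsilon\ge0$ and $B\le\sqrt H$, we show that the worst-case expected number of queries needed to draw one action of an $\varepsilon$-optimal policy lies between
$$H^{c\,(B/\log(2B)+L_\varepsilon)}\qquad\text{and}\qquad H^{C\,(B+L_\varepsilon)}.$$
The upper bound holds for every $B$, and at $\varepsilon=0$ it comes with a bounded unbiased estimator of the optimal value. For fixed $B$, the cost is thus polynomial in $H$ at every fixed accuracy, but no method is polynomial in $H$ and $1/\varepsilon$ jointly.

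Nested estimation has received much attention in machine learning and simulation. The rate of plain nested Monte Carlo deteriorates with the depth [15]. Randomized multilevel methods remove the bias of one layer [4], and multilevel constructions reach the cost $O(\varepsilon^{-2})$ for smooth compositions of any fixed depth [16, 17]. These estimators branch at every layer, so their cost bounds grow at least exponentially with the depth. Polynomial dependence on the depth is known when the nonlinear parts of the layers have Lipschitz constants with a bounded sum [2]. The soft Bellman recursion does not have this property.

For planning with a simulator, sparse sampling [12] has a cost that is independent of the state space but exponential in $H$. The closest earlier result is the algorithm SmoothCruiser of Grill et al. [10]. It linearizes the regularized Bellman operator and estimates discounted values with $\tilde O(\varepsilon^{-4})$ queries for finitely many actions. Its constant is exponential in $H$ because it uses sparse sampling at coarse accuracies. The multilevel method of [13] allows general action spaces and is polynomial in $1/\varepsilon$, with an exponent that depends on the problem. These estimators of the optimal value are biased. For undiscounted deterministic dynamics the recursion collapses to a single expectation [18], but this fails for random transitions. To our knowledge, the optimal dependence on $\varepsilon$, the optimal dependence on $H$, and the possibility of exact planning were all open.

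Our starting point is an observation of Uy, Wang, Wen, and Peherstorfer [19, Section 3.2.3]: a linear system is predicted without bias if an independent unbiased sample of its operator is used at each time step. For nonlinear systems they bound the bias but do not remove it. We write the error of an approximate solution exactly as a linear recursion and re-sample its operator at each step. That operator depends on the unknown error, so the estimator has to call itself.

Several other ingredients are borrowed. Exact sampling from a softmax of expectations, which is the case of depth one, is due to [6]. We use the Poisson coin of [3] and the Bernoulli factory of [11]. Termination through subcritical branching appears in perfect sampling [1], and nested rollouts appear in [20]. Policy iteration is a Newton method [14], and its soft version is known to converge quadratically in a neighborhood that depends on the horizon [5]. We prove a global bound that is free of the horizon. The lower bound uses a simulation technique from query complexity [8].

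Section 2 introduces the model and the re-sampling principle. Section 3 constructs samplers for approximately optimal policies, and Section 4 removes their bias. Section 5 proves the lower bound.

## 2 Preliminaries

Section 2.1 states the estimation and planning problems. Section 2.2 recalls re-sampling for linear recursions and relates it to the nonlinear problem. Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Soft Bellman recursions with a noisy simulator

States and actions lie in standard Borel spaces. A policy is a Markov kernel from states to actions, and we can draw from a reference policy $\pi_0$. A query to the simulator at $(s,a)$ returns an independent pair $(\rho,s')$ of a reward and a next state. We write $r(s,a)=\mathbb E\rho$.

The discount is $\gamma\in(0,1]$, the depth is $K\in\mathbb N\cup\{\infty\}$, and the horizon $H=\sum_{0\le k<K}\gamma^k$ is finite. There is an absorbing state $\bot$ with zero reward, at which all policies equal $\pi_0$. If $K<\infty$, every trajectory reaches $\bot$ within $K$ steps. Functions of states, or of states and actions, are bounded, measurable, and zero at $\bot$. The norm $\|\cdot\|$ is the supremum norm. Define
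$$(Pv)(s,a)=\gamma\,\mathbb E\,v(s'),\qquad (\pi q)(s)=\int q(s,a)\,\pi(da|s),$$
$$(\Lambda q)(s)=\log\int e^{q(s,a)}\pi_0(da|s),\qquad \pi_q(da|s)=e^{q(s,a)-\Lambda q(s)}\,\pi_0(da|s).$$
The operator $G_\pi=\sum_{0\le k<K}(P\pi)^k$ preserves nonnegativity and is the inverse of $I-P\pi$.

Rewards and errors are measured in units of the temperature. We assume that, for a known $B\ge1$,
$$0\le\rho\le B\qquad\text{and}\qquad G_\pi r\le B\quad\text{for every policy }\pi. \tag{2.1}$$
At temperature $\lambda\le1$, a total reward in $[0,1]$ gives $B=1/\lambda$, and rewards in $[0,1]$ at every step give $B=H/\lambda$.

The value of a policy from $s_0=s$ is
$$v^\pi(s)=\mathbb E_\pi\sum_{0\le k<K}\gamma^k\Big(r(s_k,a_k)-\mathrm{KL}\big(\pi(\cdot|s_k)\,\|\,\pi_0(\cdot|s_k)\big)\Big).$$
A uniform $\pi_0$ corresponds to entropy regularization. The soft Bellman equation $q^*=r+P\Lambda q^*$ has a unique solution, by contraction if $\gamma<1$ and by backward induction if $K<\infty$. Unrolling it gives a nested expectation of depth $K$. It is standard [9] that the optimal value is $v^*=\Lambda q^*$, that the optimal policy is $\pi^*=\pi_{q^*}$, and that
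$$v^*(s)-v^\pi(s)\ge \mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s)\big). \tag{2.2}$$

We consider three kinds of randomized procedures.

- A *sampler* for $\pi$ returns, on input $s$, an action with distribution exactly $\pi(\cdot|s)$.
- A *$b$-estimator* of a function $f$ returns a number in $[-b,b]$ whose mean is exactly the value of $f$ at the input.
- An *$\varepsilon$-optimal planner* is a sampler for some policy $\pi$ with $v^\pi\ge v^*-\varepsilon$.

Procedures terminate almost surely and use fresh randomness in every call. Their *cost* is the expected number of simulator queries and draws from $\pi_0$, maximized over inputs. If a subroutine of cost $c$ is called adaptively, at most $N$ times in expectation, then these calls cost at most $Nc$. This holds because the decision to make a call precedes the randomness of that call.

### 2.2 Unbiased evaluation of linear recursions by re-sampling

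The following lemma is the re-sampling principle of [19] for the operator $P\pi$. The random stopping time is that of the Ulam–von Neumann scheme [7].

**Lemma 1.** *Suppose that a sampler for $\pi$ and a $b$-estimator of $f$ both cost at most $c\ge1$. Then $G_\pi f$ has an $Hb$-estimator of cost at most $2Hc$.*

*Proof.* Draw $\tau$ with $\Pr(\tau=k)=\gamma^k/H$ for $0\le k<K$. Starting from the input $(s_0,a_0)$, take $\tau$ steps, each with a new simulator query and a new call to the sampler. Return $H$ times an estimate of $f(s_\tau,a_\tau)$. By independence, the mean is $\sum_k(P\pi)^kf$. The cost bound follows from
$$\mathbb E[\tau+1]=H^{-1}\sum_{k<K}(k+1)\gamma^k\le H^{-1}\sum_{k,k'<K}\gamma^{k+k'}=H. \tag{2.3}$$
∎

For $\beta\in[0,1]$, let $\mathcal T_\beta q=\beta r+P\Lambda q$ and let $q^\beta$ be its fixed point. Thus $q^0=0$ and $q^1=q^*$. Differentiating $u\mapsto\Lambda(q+uw)$ gives
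$$\Lambda(q+w)-\Lambda q=\log(\pi_qe^w)=\bar\pi_{q,w}\,w,\qquad \bar\pi_{q,w}=\int_0^1\pi_{q+uw}\,du. \tag{2.4}$$
Hence $\mathcal T_\beta(q+w)-(q+w)=\mathcal T_\beta q-q-(I-P\bar\pi_{q,w})w$, and so
$$q+w=q^\beta\quad\Longleftrightarrow\quad w=G_{\bar\pi_{q,w}}(\mathcal T_\beta q-q). \tag{2.5}$$
The error of any $q$ therefore solves a linear recursion with no remainder. Together with (2.1), this shows that
$$\mathcal T_\beta q\ge q\ \Longrightarrow\ q\le q^\beta,\qquad\quad 0\le q^{\beta'}-q^\beta\le(\beta'-\beta)B\quad\text{for }\beta\le\beta'. \tag{2.6}$$

## 3 Sampling approximately optimal policies from noisy queries

Each nested use of Lemma 1 multiplies the cost by a power of $H$, so we need to approach $q^*$ with few linear recursions. Section 3.1 shows that their number can be independent of $H$. Section 3.2 turns the iterates into samplers.

### 3.1 Policy iteration with a horizon-free error bound

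**Proposition 2.** *Suppose that $g=\mathcal T_\beta q-q\ge0$ and $\|q^\beta-q\|\le x$. Set $d=G_{\pi_q}g$ and $q^+=q+d$. Then*
$$\mathcal T_\beta q^+-q^+=P(\bar\pi_{q,d}\,d-\pi_qd)\ge0, \tag{3.1}$$
*the functions satisfy $q\le q^+\le q^\beta$, and*
$$\|q^\beta-q^+\|\le x-1+e^{-x}\le x^2/2. \tag{3.2}$$

*Proof.* Write $\pi=\pi_q$. The equality in (3.1) follows from (2.4) and $g=(I-P\pi)d$. The inequality is Jensen's inequality $\log(\pi e^d)\ge\pi d$. We have $d\ge0$, and (2.6) gives $q^+\le q^\beta$.

Set $w=q^\beta-q$ and $y=\log(\pi e^w)$. Both take values in $[0,x]$. The fixed-point equation reads $w=g+Py$, so
$$(I-P\pi)(w-d)=P(y-\pi w). \tag{3.3}$$
Consider $\varphi(z)=z-e^{-x}(e^z-1)$. This function is concave and nondecreasing on $[0,x]$, and $\varphi(0)=0$. Because $\pi e^w=e^y$,
$$\varphi(y)-\pi\varphi(w)=y-\pi w.$$
Moreover, $0\le Py\le w$ and $P$ has total mass at most one. Monotonicity and Jensen's inequality give $\varphi(w)\ge\varphi(Py)\ge P\varphi(y)$. Therefore
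$$(I-P\pi)\varphi(w)\ge P\big(\varphi(y)-\pi\varphi(w)\big)=P(y-\pi w).$$
Compare this with (3.3) and apply $G_\pi$. We obtain $w-d\le\varphi(w)\le\varphi(x)=x-1+e^{-x}$. ∎

The middle term of (3.2) is the Newton step for the scalar equation $e^x=1$. Soft policy iteration thus converges at least as fast as this scalar iteration, whatever the horizon.

We increase the reward gradually, which keeps consecutive policies close. Let $\beta_j=\min\{1,j/(4B)\}$ and $q_0=0$, and define
$$\pi_j=\pi_{q_j},\qquad g_j=\mathcal T_{\beta_{j+1}}q_j-q_j,\qquad d_j=G_{\pi_j}g_j,\qquad q_{j+1}=q_j+d_j.$$
We abbreviate $\bar\pi_j=\bar\pi_{q_j,d_j}$.

**Corollary 3.** *For all $j$, we have $0\le g_j\le d_j\le1/2$. If $j=\lceil4B\rceil+i$ with $i\ge0$, then*
$$0\le g_j\le q^*-q_j\le4^{-2^i}\qquad\text{and}\qquad v^*-4^{-2^i}\le\Lambda q_j\le v^{\pi_j}.$$

*Proof.* We show by induction that $\mathcal T_{\beta_j}q_j\ge q_j$ and $\|q^{\beta_j}-q_j\|\le1/4$. Both hold at $j=0$. If they hold at $j$, then $g_j\ge0$, and (2.6) gives $\|q^{\beta_{j+1}}-q_j\|\le1/2$. Proposition 2 yields both claims at $j+1$, as well as
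$$g_j\le d_j\le q^{\beta_{j+1}}-q_j\le 1/2.$$
From $j=\lceil4B\rceil$ on, $\beta_j=1$ and (3.2) squares the error bound in each step. The lower bound on $\Lambda q_j$ follows because $\Lambda$ is nonexpansive.

Finally, the KL penalty of $\pi_j$ is $\pi_jq_j-\Lambda q_j$. The function $v=\Lambda q_j+\pi_jd_j$ satisfies $r+Pv=q_{j+1}$. It therefore solves the evaluation equation $v=\pi_j(r+Pv)-(\pi_jq_j-\Lambda q_j)$, and $v^{\pi_j}=v\ge\Lambda q_j$. ∎

### 3.2 Cost of sampling the iterates

The functions $q_j$ are never computed. We only construct samplers and estimators for them at the states where they are needed.

#### 3.2.1 Technical preliminaries

The first lemma is rejection sampling with a Poisson coin, as in [3, 6].

**Lemma 4.** *Given a sampler for $\pi_q$, a $1$-estimator of $w$, and $u\in[0,1]$, there is a sampler for $\pi_{q+uw}$. Its numbers of calls to the two subroutines are bounded by random variables with means at most $8$ and $15$, respectively. These random variables do not depend on the values that the subroutines return.*

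*Proof.* Repeat the following round until an action is accepted. Draw $a\sim\pi_q(\cdot|s)$ and an independent Poisson variable $N$ of mean $2$. Obtain estimates $W_1,\dots,W_N$ of $w(s,a)$, and accept $a$ with probability $\prod_{i\le N}\big((1+uW_i)/2\big)$.

Given $a$, the acceptance probability is $e^{uw(s,a)-1}$, so the output has the required distribution. The procedure stops no later than the first round with $N=0$. The index of that round has mean $e^2<8$, and the sum of the Poisson variables up to it has mean $2e^2<15$. ∎

The second lemma shrinks the range of an estimator without changing its mean. Appendix B derives it from the Bernoulli factory of [11].

**Lemma 5.** *Let $0<b'\le b$ and $\|f\|\le b'/2$. A $b$-estimator of $f$ can be converted into a $b'$-estimator that calls it at most $C(b/b')^2$ times in expectation.*

#### 3.2.2 Nested samplers

**Proposition 6.** *For every $j\ge0$, there are a sampler for $\pi_j$ and a $3$-estimator of $g_j$ of cost at most $(CH^3)^j$. There are also a $1$-estimator of $d_j$ and a sampler for $\bar\pi_j$ of cost at most $(CH^3)^{j+1}$.*

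*Proof.* At $j=0$, draw from $\pi_0$ and estimate $g_0=\beta_1r$ by $\beta_1\rho$. Both procedures have cost one.

Suppose that the procedures for $\pi_j$ and $g_j$ cost at most $c_j\ge1$. Lemma 1 gives a $3H$-estimator of $d_j$ of cost $2Hc_j$. Since $\|d_j\|\le1/2$, Lemma 5 converts it into a $1$-estimator of cost $CH^3c_j$. Lemma 4 then samples $\pi_{q_j+ud_j}$ at cost $CH^3c_j$. The choice $u=1$ gives $\pi_{j+1}$, and a uniformly random $u$ gives $\bar\pi_j$.

By (3.1),
$$g_{j+1}=(\beta_{j+2}-\beta_{j+1})\,r+P(\bar\pi_jd_j-\pi_jd_j).$$
To estimate this function, query $(\rho,s')$ and draw $a'\sim\bar\pi_j(\cdot|s')$ and $a''\sim\pi_j(\cdot|s')$. Obtain estimates $D'$ and $D''$ of $d_j(s',a')$ and $d_j(s',a'')$, and return
$$(\beta_{j+2}-\beta_{j+1})\rho+\gamma(D'-D'').$$
The result lies in $[-3,3]$ and costs at most $CH^3c_j$. ∎

## 4 Recursive re-sampling for removing the bias

The cost in Proposition 6 diverges as $j\to\infty$, so further iterations cannot give an exact method. We stop once the residual is of order $H^{-2}$ and sample the remaining error through (2.5). Section 4.1 constructs this correction, Section 4.2 gives the resulting bounds, and Section 4.3 treats games.

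### 4.1 An estimator that calls itself

Set $\delta=1/(60H^2)$. Let $q$ be any function whose residual $g=\mathcal T_1q-q$ has a $2\delta$-estimator. Algorithm 1 applies Lemma 1 to (2.5) and uses its own output to sample the policy in that equation.

> **Algorithm 1.** $\mathrm{Correct}(s,a)$
>
> 1. With probability $1-2\delta H$, return $0$.
> 2. Draw $\tau$ with $\Pr(\tau=k)=\gamma^k/H$ for $0\le k<K$.
> 3. Repeat $\tau$ times:
>    - Query the simulator at $(s,a)$ and replace $s$ by the next state.
>    - Draw $u$ uniformly from $[0,1]$.
>    - Replace $a$ by the output of the procedure of Lemma 4 at $s$, run with $u$, the sampler for $\pi_q$, and the estimator $\mathrm{Correct}$.
> 4. Obtain an estimate $Y\in[-2\delta,2\delta]$ of $g(s,a)$ and return $Y/(2\delta)$.

**Proposition 7.** *Suppose that the sampler for $\pi_q$ and the $2\delta$-estimator of $g$ cost at most $c\ge1$. Then Algorithm 1 is a $1$-estimator of $q^*-q$ of cost at most $c$.*

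*Proof.* We first prove termination, with no assumption on the mean of the output. By Lemma 4, the number of recursive calls made directly by one call is bounded by a function of that call's initial coin, its $\tau$, and its Poisson variables. By (2.3), this bound has mean at most
$$2\delta H\cdot H\cdot15=1/2.$$
The expected number of calls at recursion depth $i$ is therefore at most $2^{-i}$, and the expected total is at most $2$. In particular, the algorithm terminates almost surely.

Apart from its recursive calls, one call costs at most
$$2\delta H\big((1+8c)\,\mathbb E\tau+c\big)\le18\delta H^2c=0.3\,c.$$
The total cost is thus at most $c$.

The output lies in $[-1,1]$. Let $w(s,a)$ be its mean, which is measurable and zero at $\bot$. The recursive calls are independent runs of the same procedure, so they are $1$-estimators of $w$. By Lemma 4, the actions in step 3 are drawn from $\bar\pi_{q,w}$. As in Lemma 1, it follows that
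$$w=H\,\mathbb E\,g(s_\tau,a_\tau)=G_{\bar\pi_{q,w}}\,g.$$
Now (2.5) gives $q+w=q^*$. ∎

### 4.2 Exact planning and unbiased values

The next proposition is the main upper bound.

**Proposition 8.** *Assume (2.1) and let $\varepsilon\in[0,1]$. There are an $\varepsilon$-optimal planner and a $2B$-estimator of a function $v$ with $v^*-\varepsilon\le v\le v^*$, both of cost at most*
$$(2H)^{C(B+L_\varepsilon)}.$$
*For $\varepsilon=0$, the planner samples exactly from $\pi^*$ and the estimator has mean exactly $v^*$.*

*Proof.* Set $J=\lceil4B\rceil+\lceil L_\varepsilon\rceil+2$. The error bound of Corollary 3 at $j=J$ is at most $(4+\min\{H,1/\varepsilon\})^{-8}$. By (2.4),
$$\Lambda q_J=\sum_{j<J}\bar\pi_jd_j.$$
Estimating each term once with Proposition 6 gives a $J$-estimator of $\Lambda q_J$.

If $\varepsilon\ge1/H$, the error is at most $\varepsilon$. We take the sampler for $\pi_J$ and $v=\Lambda q_J$.

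If $\varepsilon<1/H$, then $\|g_J\|\le(4+H)^{-8}\le\delta$. Lemma 5 gives a $2\delta$-estimator of $g_J$ of cost $CH^4(CH^3)^J$. Proposition 7 then gives a $1$-estimator of $w=q^*-q_J$, and Lemma 4 gives samplers for $\pi^*$ and $\bar\pi_{q_J,w}$. We take the sampler for $\pi^*$ and
$$v=v^*=\Lambda q_J+\bar\pi_{q_J,w}\,w,$$
which has a $(J+1)$-estimator.

In both cases $0\le v\le B$ by (2.6). Lemma 5 reduces the range to $[-2B,2B]$ and multiplies the cost by at most $CJ^2$. All costs are at most $(2H)^{CJ}$. ∎

**Corollary 9.** *For $\varepsilon,\alpha\in(0,1)$, the value $v^*(s)$ can be estimated to within $\varepsilon$ with probability at least $1-\alpha$ at cost*
$$(2H)^{C(B+L_\varepsilon)}\,\varepsilon^{-2}\log(2/\alpha).$$

*Proof.* Apply Proposition 8 with $\varepsilon/2$, average $\lceil32B^2\varepsilon^{-2}\log(2/\alpha)\rceil$ calls, and use Hoeffding's inequality. ∎

Since $L_\varepsilon\le L_0$, the first factor stays bounded as $\varepsilon\to0$. The cost is therefore $O(\varepsilon^{-2})$, which is already necessary for estimating the mean of one Bernoulli reward.

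For exact planning, the number of queries can only be bounded in expectation. With a deterministic bound, the output probabilities would be polynomials in the mean of a Bernoulli reward, and softmax probabilities are not.

### 4.3 Turn-based games

The result of [10] also covers discounted zero-sum games. At the states of the minimizing player, $\Lambda q$ is replaced by $-\Lambda(-q)$ and $\pi_q$ by $\pi_{-q}$. We keep the notation $\Lambda$ and $\pi_q$ for the modified objects.

**Proposition 10.** *Consider such a game with $K=\infty$, $\gamma<1$ and $|\rho|\le B$. Then $v^*$ has a bounded unbiased estimator and $\pi_{q^*}$ has a sampler. The range and the costs depend only on $\gamma$ and $B$.*

*Proof.* The identity $\Lambda(q+w)-\Lambda q=\bar\pi_{q,w}w$ still holds, and so does (2.5). Lemma 4 holds after changing the sign of the estimates at minimizing states. Hence Proposition 7 holds as well.

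Use value iteration, with $q_0=0$ and $q_{j+1}=\mathcal T_1q_j$. The function $q_1=r$ has a $B$-estimator. Suppose that $q_j$ has a $jB$-estimator, and set $n=\lceil jB\rceil$. Then $n$ successive applications of Lemma 4 with $w=q_j/n$ give a sampler for $\pi_{uq_j}$. Thus $\Lambda q_j=\bar\pi_{0,q_j}q_j$ has a $jB$-estimator, and $q_{j+1}$ has a $(j+1)B$-estimator. The costs depend only on $j$ and $B$.

Choose $J$ with $\gamma^JB\le\delta$. The residual $q_{J+1}-q_J$ has norm at most $\delta$ and has a bounded estimator. Apply Lemma 5, Proposition 7 and Lemma 4 as in the proof of Proposition 8. ∎

## 5 Lower bounds

We now show that the nesting of samplers in Section 3 is unavoidable. Section 5.1 constructs a block that hides one bit while passing a value gap upward. Section 5.2 stacks such blocks. The instances have $\gamma=1$, two actions, a uniform reference policy, and known transitions.

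### 5.1 A block that hides who controls a random walk

#### 5.1.1 Model description

States are nodes of a binary tree. At a *decision node*, the action selects the child. At a *chance node*, the child is uniformly random whatever the action. If the children have values $v_1$ and $v_2$, these nodes have values $\log\big((e^{v_1}+e^{v_2})/2\big)$ and $(v_1+v_2)/2$, respectively.

A *block* with parameters $m\in\mathbb N$, $h>0$ and $x\in\mathbb R$ is a complete binary tree of depth $3m$. The nodes at depths $0,2,\dots,2m-2$ are decision nodes, and all other inner nodes are chance nodes. The root carries a bit $b$.

- If $b=1$, the decision nodes are *active*.
- If $b=0$, the chance nodes at depths $1,3,\dots,2m-1$ are active.

Each active node labels its two outgoing edges with $+h$ and $-h$, in an independent uniformly random order. All other edges have label $0$. The position $X$ of a leaf is $x$ plus the sum of the labels on its path. Given the labels, the leaves receive independent bits with means $\sigma(X)$, where $\sigma(z)=1/(1+e^{-z})$. Labels and positions are hidden.

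#### 5.1.2 Information and value gap

**Lemma 11.** *Consider blocks with a common parameter $h$ that are independent given their root bits. Every randomized algorithm that adaptively reads leaf bits can be simulated by one that reads only root bits. For every value of the root bits, the simulation has the same output distribution, and its expected number of distinct reads is at most $5h^{1/3}$ times the original one.*

*Proof.* Fix $k$ distinct leaves of one block. The union of their paths has $k-1$ branching nodes. Split the first $2m$ layers of this union into cells, each consisting of the two layers of edges below a decision node. Labels in different cells are independent.

In a cell without branching, the sum of the labels is uniform on $\{\pm h\}$ for both values of $b$. We couple these sums to be equal. In any other cell, the sums along a path differ by at most $2h$ under any coupling. Each leaf position therefore changes by at most $2hk$ when $b$ changes. The functions $\log\sigma$ and $\log(1-\sigma)$ are $1$-Lipschitz, so the probability of any pattern of the $k$ bits changes by a factor of at most $e^{2hk^2}$.

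Let $p_b$ be the conditional probability that the $k$-th distinct leaf read in this block has bit $1$, given the earlier answers and the root bit $b$. It is a quotient of two pattern probabilities, and it is unaffected by adaptivity or by answers from other blocks. Hence
$$|p_1-p_0|\le1-e^{-4hk^2}\le4hk^2.$$

Following [8], the simulation draws a uniform $U\in[0,1]$ and answers $\mathbf 1\{U\le p_b\}$. It needs to read $b$ only if $U$ lies between $p_0$ and $p_1$. Let $N$ be the number of distinct leaves read in the block, and set $k_0=h^{-1/3}$. The probability that $b$ is ever read is at most
$$\sum_{k\le k_0}4hk^2\Pr(N\ge k)+\Pr(N>k_0)\le(4hk_0^2+k_0^{-1})\,\mathbb EN=5h^{1/3}\,\mathbb EN.$$
Summing over the blocks proves the claim. ∎

Suppose that leaves with bits $0$ and $1$ have values $y$ and $y+\Delta$. For the moment, replace the fraction of ones below each node at depth $2m$ by its mean. Let $Z$ be a sum of $m$ independent uniform signs divided by $\sqrt m$, and let $X=x+h\sqrt m\,Z$. The root then has value
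$$y+\Delta\,\mathbb E\sigma(X)\quad\text{if }b=0,\qquad\quad y+\log\mathbb E\,e^{\Delta\sigma(X)}\quad\text{if }b=1. \tag{5.1}$$
Let $\Delta'$ be the second value minus the first. It satisfies $0\le\Delta'\le\Delta$.

**Lemma 12.** *There are absolute constants $c_1\in(0,1)$ and $C_1\ge4$ with the following properties.*

*(a) If $x=0$ and $h=m^{-1/2}$, then $\Delta'\ge c_1\min\{\Delta,1\}^2$.*

*(b) Let $\Delta\ge2$, $\ell=\sqrt{2\log\Delta}$ and $m\ge\lceil72\ell^2\rceil$. If $x=-2\ell^2$ and $h=\ell m^{-1/2}$, then $\Delta'\ge\Delta-C_1\log\Delta$.*

*Proof.* Since $\mathbb EZ^4\le3$, the Paley–Zygmund inequality and symmetry give $\Pr(Z\ge1/2)\ge3/32$ for every $m$.

(a) The variable $W=\sigma(Z)-1/2$ is symmetric, and $\mathbb EW^2$ is bounded below by a positive absolute constant. The claim follows from
$$\Delta'=\log\mathbb E\cosh(\Delta W)\ge\log\big(1+\Delta^2\,\mathbb EW^2/2\big).$$

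(b) Here $X=\ell(Z-2\ell)$. If $Z\le\ell$, then $\sigma(X)\le\Delta^{-2}$. Hoeffding's inequality gives $\Pr(Z>\ell)\le1/\Delta$, so $\Delta\,\mathbb E\sigma(X)\le2$.

If $Z\ge3\ell$, then $\Delta\sigma(X)\ge\Delta-1$. Split the signs into $k=\lceil72\ell^2\rceil$ groups, each of size at least $m/(2k)$. With probability at least $(3/32)^k$, every group has a sum of at least half the square root of its size. In that case $Z\ge\sqrt{k/8}\ge3\ell$. Therefore $\Delta'\ge\Delta-3-k\log(32/3)$, and $k\le C\log\Delta$. ∎

### 5.2 Results

**Proposition 13.** *There are absolute constants $c,\varepsilon_0,H_0>0$ such that the following holds for integers $H\ge H_0$, $1\le B\le\sqrt H$ and $0\le\varepsilon\le\varepsilon_0$. Consider the finite two-action problems with $\gamma=1$, $K=H$ and uniform $\pi_0$ that satisfy (2.1). Every planner that is $\varepsilon$-optimal on all of them has worst-case cost at least*
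$$H^{c\,(B/\log(2B)+L_\varepsilon)}.$$
*The same bound holds for estimating $v^*(s)$ to within $\varepsilon$ with probability at least $2/3$.*

*Proof.* Set $\eta=\max\{\varepsilon,1/H\}$. We take $\varepsilon_0$ sufficiently small and $H_0$ sufficiently large.

*Parameters.* Let $J_1=\lfloor B/(2C_1\log(2B))\rfloor$. Let $J_2$ be the largest integer with
$$(c_1/2)^{2^{J_2}}\ge20\sqrt\eta .$$
Then $L_\varepsilon-C\le J_2\le\log_2\log_2H$, and we may assume $J_2\ge\max\{13,L_\varepsilon/2\}$. Set $J=J_1+J_2$ and $m=\lfloor(H-2)/(3J)\rfloor$. We have $J\le\sqrt H$ and $m\ge\sqrt H/4$.

*Instances.* Start with one block of level $J$ with root bit $b$. For $i\ge2$, each leaf of a level-$i$ block is the root of a level-$(i-1)$ block and supplies its root bit. Blocks are drawn independently given their root bits. A leaf of a level-$1$ block pays $B$ times its bit and moves to $\bot$. All other rewards are zero. One simulator query reveals at most one of these last bits.

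Starting from $y_0=0$ and $\Delta_0=B$, formula (5.1) defines deterministic ideal root values $y_i$ and $y_i+\Delta_i$ at level $i$. We use the parameters of Lemma 12(b) on levels $1,\dots,J_1$ and those of Lemma 12(a) on the remaining levels.

Each of the first $J_1$ levels lowers the gap by at most $C_1\log B$, so the gap stays in $[B/2,B]$. Part (b) applies on these levels because $J_1\ge1$ forces $B\ge4$, and because $m\ge\sqrt H/4$. On the remaining levels, $z_i=c_1\min\{\Delta_i,1\}$ satisfies $z_{i+1}\ge z_i^2$, with $z_{J_1}\ge c_1/2$. Thus
$$\min\{\Delta_J,1\}\ge20\sqrt\eta. \tag{5.2}$$

*True values.* Consider the event that, below every node at depth $2m$ of every block, the fraction of ones is within $H^{-4}$ of its conditional mean. By Hoeffding's inequality and a union bound, this event fails with probability at most
$$2^{H+1}\exp(-2^{m+1}H^{-8})\le H^{-2}.$$
Both node operations are nonexpansive in the maximum norm. On this event, the top root therefore has a value within $JBH^{-4}\le H^{-2}$ of $y_J+b\Delta_J$.

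*A correct algorithm distinguishes the two values of $b$.* Let $\mathrm{TV}$ be the total variation distance between its output distributions under $b=0$ and $b=1$. For a value estimator, compare its output at the top root with $y_J+\Delta_J/2$. By (5.2), this gives $\mathrm{TV}\ge1/3-2H^{-2}$.

For a planner, add an initial state. Action $1$ leads to the top root, and action $0$ pays $y_J\in[0,B]$ and leads to $\bot$. The total depth is $3mJ+2\le H$. On the event above, the optimal probability of action $1$ is within $H^{-2}$ of $\sigma(b\Delta_J)$, and
$$\sigma(\Delta_J)-\sigma(0)\ge\min\{\Delta_J,1\}/5\ge4\sqrt\eta.$$
By (2.2) and Pinsker's inequality, the planner's probability of action $1$ is within $\sqrt\eta$ of the optimal one. Hence $\mathrm{TV}\ge2\sqrt\eta-4H^{-2}$. For both tasks, $\mathrm{TV}\ge H^{-1/2}$.

*Distinguishing is expensive.* On every level $h\le2H^{-1/4}\sqrt{\log H}$, so $5h^{1/3}\le H^{-1/13}$. Let $n$ be the worst-case cost of the algorithm. Apply Lemma 11 to levels $1,\dots,J$ in turn. We obtain an algorithm with the same output distribution whose only input is $b$, and which reads $b$ with probability at most $nH^{-J/13}$. Its runs for $b=0$ and $b=1$ coincide until it reads $b$, so $\mathrm{TV}\le nH^{-J/13}$.

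It follows that $n\ge H^{J/13-1/2}\ge H^{J/26}$. The definitions of $J_1$ and $J_2$ give the stated exponent. ∎

**Corollary 14.** *Even for $B=1$, no unbiased estimator of $v^*$ has both variance and cost bounded by a polynomial in $H$.*

*Proof.* Averaging polynomially many calls would give accuracy $1/H$ with probability at least $2/3$ at polynomial cost. This contradicts Proposition 13 with $\varepsilon=1/H$. ∎

## 6 Conclusions

Independent re-sampling removes all bias from the soft Bellman recursion once the error is written as a linear recursion whose operator is sampled recursively. This yields exact planning at finite expected cost and value estimation at the Monte Carlo rate, for arbitrary state and action spaces. For fixed $B$, the upper and lower bounds determine the exponent of $H$ up to a constant factor, and exact planning costs $H^{\Theta(\log\log H)}$.

When $B$ grows, a factor $\log(2B)$ separates the two exponents, and the lower bound is proved only for $B\le\sqrt H$. The constants are large, so the results describe query complexity and do not yet give a practical planner.

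## Appendix A. Linear Bernoulli factories

A $p$-coin is a Bernoulli variable of mean $p$.

**Theorem 15** (Huber [11]). *Let $M>1$ and $\xi\in(0,1)$ be given. There is a randomized procedure with the following property. For every unknown $p$ with $Mp\le1-\xi$, it converts independent $p$-coins into one $Mp$-coin, using at most $9.5M/\xi$ coins in expectation.*

## Appendix B. Proof of Lemma 5

We use the standard subtraction construction for coins, as in [6]. Fix the input, write $f$ for the mean there, and set $\kappa=b'/b$. There is nothing to prove if $\kappa=1$, so let $\kappa<1$.

An estimate $Y\in[-b,b]$ yields a coin with conditional mean $(1-Y/b)/2$, and hence a $p$-coin with $p=(1-f/b)/2$. Apply Theorem 15 with $M=2/(1+\kappa)$. This is allowed because
$$p_1=Mp=\frac{1-f/b}{1+\kappa}\le\frac{1+\kappa/2}{1+\kappa}\le1-\frac\kappa4 .$$
One $p_1$-coin takes at most $76/\kappa$ estimates in expectation.

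Apply Theorem 15 again, now to the complementary coins and with $M=(1+\kappa)/(2\kappa)$. The resulting mean is
$$p_2=\frac{1+\kappa}{2\kappa}(1-p_1)=\frac{1+f/b'}{2}\le\frac34 .$$
One $p_2$-coin takes at most $38/\kappa$ of the $p_1$-coins in expectation.

Return $b'$ if the $p_2$-coin shows one, and $-b'$ otherwise. The mean is $f$, and the expected number of calls to the original estimator is at most $2888/\kappa^2$. ∎
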